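# Convergence to non-minimal first-order points of an exact penalty function: line searches and trust regions

Claude

*Autonomous unpublished manuscript*

Coleman and Conn found a first-order point of the $\ell_1$ penalty function which is not a minimizer and yet admits no descent direction. We ask whether sequential quadratic programming with positive definite matrices converges to such points with positive probability. The answer depends on the globalization.

With a trust region and Fletcher's radius rule, it can. In three variables, take any positive definite matrix and any trust-region norm not proportional to the norm of that matrix. There is an open set of programs on which, for every small penalty parameter, such a point attracts all nearby starting points in an open cone.

With ordinary Armijo backtracking (for example, halving from the unit step with Armijo constant below $1/2$), the starting points whose iterates stay near a saddle and converge to it form a null set. This assumes linear independence, strict complementarity, and a locally Lipschitz matrix which dominates the Hessian of the Lagrangian on the tangent space. The conclusion is global for generic damped initial steps, and for the unit step on generic problems.

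*Key words:* Nonlinear Programming, Exact Penalty Function, Sequential Quadratic Programming, Saddle Point, Maratos Effect.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi_i(x)\ge 0,\ i\in M_1,\qquad \phi_i(x)=0,\ i\in M_2, \tag{1}$$

where all functions are twice continuously differentiable on $\mathbf R^n$. For $\mu>0$ its exact penalty function is

$$p(x)=\mu f(x)+\sum_i h_i(\phi_i(x)),\qquad h_i(y)=\max_{w\in I_i}wy, \tag{2}$$

with $I_i=[-1,0]$ for $i\in M_1$ and $I_i=[-1,1]$ for $i\in M_2$.

A point $x^*$ is a *first-order point* of $p$ if there are $w_i\in\partial h_i(\phi_i(x^*))$ for which $L=\mu f+\sum w_i\phi_i$ has zero gradient at $x^*$. Let $A=\{i\mid\phi_i(x^*)=0\}$. We call $x^*$ *regular* if the gradients $\nabla\phi_i(x^*)$, $i\in A$, are linearly independent and $w_i$ is interior to $I_i$ for each $i\in A$. Put $H=\nabla^2L(x^*)$, and let the columns of $Z$ be a basis of the orthogonal complement of the active gradients. A *saddle* is a regular first-order point at which $Z^THZ$ has a negative eigenvalue. By the second-order conditions of Coleman and Conn [2], a saddle is not a local minimizer.

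The same paper exhibits a saddle at which $p$ increases along every straight line. Its authors suggest that descent methods may well converge to such points, and that a curved step or a perturbation may be needed. Their evidence is convergence from one line of starting points. This leaves open whether it can happen from a set of positive measure.

We answer this question for the two standard ways of using the model

$$m(x;d)=\ell(x;d)+\tfrac12d^TBd,\qquad \ell(x;d)=\mu f+\mu\nabla f^Td+\sum_i h_i(\phi_i+\nabla\phi_i^Td), \tag{3}$$

when $B$ is positive definite and dominates $H$ on the tangent space. The first is the line search of Han [6], in the composite form of Burke [1]. The second is the trust-region method of Fletcher [4, 5]. Section 2 shows, under the conditions stated there, that the line search almost never converges to a saddle. Section 3 shows that the trust-region method, with the same matrix, does so from an open set of starting points on an open set of problems. Thus straight lines suffice, and the failure comes from the bending of the trust-region path.

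Lee et al. [7] proved that gradient descent with a small fixed step almost never converges to a smooth strict saddle. The closest result for (2) is that of Davis and Drusvyatskiy [3]. It covers (3) with a fixed damped step and with $B$ a multiple of the identity, large enough to dominate the curvature of the constraints. Muşat and Boumal treat smooth functions with prescribed step lengths [11], and with an Armijo rule modified so that the step lengths never increase [10]. In the ordinary rule the search restarts at every iteration. The iteration is then discontinuous, and for (2) the Maratos effect [9] can force backtracking indefinitely. Most of Section 2 deals with this difficulty.

In the negative direction, Nouiehed, Lee and Razaviyayn [12] showed that projected gradients can be attracted to a non-minimizer at which strict complementarity fails. Li [8] gives a robust example for a perturbed subgradient method, which is not a descent method. Yuan [13] showed that the Maratos effect can keep a trust region active near a minimizer, and our example uses the same effect. We know of no earlier example in which a standard descent method is robustly attracted to a nondegenerate saddle of (2).

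## 2. The line search method

Let $B(x)$ be a locally Lipschitz, symmetric positive definite matrix function. Let $d(x)$ minimize $m(x;\cdot)$ with $B=B(x)$, and put $D(x)=p(x)-\ell(x;d(x))$. The *trial steps* are $\bar t,\bar t\beta,\bar t\beta^2,\dots$, where $0<\bar t\le1$ and $0<\beta<1$. The method sets $x^{k+1}=x^k+t_kd(x^k)$, where $t_k$ is the largest trial step satisfying

$$p(x^k+td(x^k))\le p(x^k)-\sigma tD(x^k). \tag{4}$$

Throughout this section we assume

$$0<\sigma<\tfrac12,\qquad\text{no trial step lies in }(\tfrac12,1). \tag{5}$$

This includes the usual choice $\bar t=1$, $\beta\le\frac12$.

The map $d$ is continuous, and its zeros are the first-order points. Optimality gives $D\ge d^TBd$, and on compact sets $p(x+td)\le p(x)-tD+Ct^2|d|^2$. Hence only finitely many trial steps are used on a compact set.

Let $\Sigma$ be the set of saddles at which

$$Z^T(B(x^*)-H)Z\ \text{ is positive semidefinite}. \tag{6}$$

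Condition (6) holds whenever $B(x^*)$ is obtained by adding a positive semidefinite correction to $H$. The points of $\Sigma$ need not be isolated, and $Z^THZ$ may be singular.

**Theorem 1.** *Assume (5). Every point of $\Sigma$ has a neighbourhood $U$ such that the starting points whose iterates all lie in $U$ and converge to a point of $\Sigma$ form a set of measure zero.*

We first derive a limiting form of the iteration. We then use it to show that changes of step length are rare unless convergence is very fast.

Fix a regular first-order point $x^*$ satisfying (6). Choose $Z$ so that $Z^TB(x^*)Z=I$ and $Z^THZ=\Lambda$ is diagonal. The entries of $\Lambda$ are at most $1$. Let $c(x)=(\phi_i(x))_{i\in A}$, with Jacobian $J(x)$. Near $x^*$,

$$p=L+\psi(c),\qquad \psi(c)=\sum_{i\in A}\bigl(h_i(c_i)-w_ic_i\bigr).$$

The function $\psi$ is positively homogeneous, and by regularity it is comparable to $|c|$. Regularity also shows that, for $x$ near $x^*$, the vector $d=d(x)$ solves

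$$B(x)d+J(x)^Tu=-\nabla L(x),\qquad J(x)d=-c(x). \tag{7}$$

Indeed, $(d,u)$ in (7) is small, so the active multipliers stay interior and the other linearized constraints keep their signs.

The right side of (7) is continuously differentiable and vanishes at $x^*$, and the inverse of its matrix is locally Lipschitz. Therefore

$$d(x)-d(x')=-R(x-x')+o(|x-x'|)\qquad(x,x'\to x^*), \tag{8}$$

where $J(x^*)R=J(x^*)$ and $Z^TB(x^*)R=Z^TH$. In particular $RZ=Z\Lambda$, and the remaining eigenvalues of $R$ equal $1$.

Define

$$e(x)=Z^TB(x^*)d(x),\qquad \nu=(|e|^2+\psi(c))^{1/2},\qquad q_i(e)=\tfrac12(Ze)^T\nabla^2\phi_i(x^*)Ze\quad(i\in A).$$

As $x\to x^*$, (7) gives $d=Ze+o(\nu)$ and

$$\nabla L^Td=-d^TBd+u^Tc=-|e|^2+o(\nu^2).$$

Also $D=\psi(c)-\nabla L^Td$. Using (8) and Taylor's theorem we obtain

$$\begin{aligned} e(x+td)&=(I-t\Lambda)e+o(\nu),\\ c(x+td)&=(1-t)c+t^2q(e)+o(\nu^2),\\ p(x+td)-p(x)+\sigma tD&=\Phi_t(e,c)+o(\nu^2), \end{aligned}\tag{9}$$

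where

$$\Phi_t(e,c)=\psi\bigl((1-t)c+t^2q(e)\bigr)-(1-\sigma t)\psi(c)-(1-\sigma)t|e|^2+\tfrac12t^2e^T\Lambda e .$$

A *limit trajectory* is a sequence $(e_k,c_k,t_k)_{k\ge0}$, with $(e_k,c_k)\ne0$ and $t_k$ in a finite set of trial steps, such that

$$\begin{gathered} e_{k+1}=(I-t_k\Lambda)e_k,\qquad c_{k+1}=(1-t_k)c_k+t_k^2q(e_k),\\ \Phi_{t_k}(e_k,c_k)\le0,\qquad \Phi_t(e_k,c_k)\ge0\ \text{ for all trial steps }t>t_k. \end{gathered}\tag{10}$$

It is *recurrent* if every finite initial segment of the normalized sequence $(e_k/\nu_k,c_k/\nu_k^2,t_k)$ is a limit of segments whose starting indices tend to infinity.

**Lemma 1.** *On a recurrent limit trajectory, $t_k$ is constant.*

**Proof.** If some $e_k$ vanishes, then all later ones do, and by recurrence all do. In that case $\Phi_t=-(1-\sigma)t\psi(c)<0$, so $t_k=\bar t$ for every $k$. Suppose from now on that no $e_k$ vanishes.

Let $\lambda$ be the smallest eigenvalue of $\Lambda$ in whose eigenspace $e_0$ has a nonzero component. For $\lambda<\lambda'\le1$ we have $0\le1-t\lambda'<1-t\lambda$. The other components of $e_k/\nu_k$ therefore tend to zero, and by recurrence they vanish. So $e_k=|e_k|\bar e$ for a fixed unit eigenvector $\bar e$, and $t_k\lambda<1$ for all $k$.

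Put $\bar q=q(\bar e)$ and $a_t=1-\sigma-t\lambda/2>0$. If $\bar q=0$, then again $\Phi_t<0$ for all $t$. Suppose $\bar q\ne0$. The vectors $y_k=c_k/|e_k|^2$ satisfy

$$y_{k+1}=\frac{(1-t_k)y_k+t_k^2\bar q}{(1-t_k\lambda)^2}.$$

Thus $y_k=m_ky_0+b_k\bar q$ for scalars $m_k,b_k$ with $\inf_{k\ge1}b_k>0$. A subsequence of $y_k$ tends to $y_0$, so $\bar q$ lies in the span of $y_0$. Consequently

$$y_k=s_k\bar q,\qquad s_{k+1}=F_{t_k}(s_k),\qquad F_t(s)=\frac{(1-t)s+t^2}{(1-t\lambda)^2}.$$

If some $s_k\ge0$, all later terms exceed a positive constant. By recurrence, either all $s_k$ are positive or all are negative.

Let $\tau$ be the largest step that occurs, and suppose that a smaller one also occurs. Both then occur infinitely often.

(i) *All $s_k$ are positive.* For $s>0$,

$$\Phi_t/|e|^2=t\bigl[\psi(\bar q)(t-(1-\sigma)s)-a_t\bigr],$$

which is strictly decreasing in $s$. Choose $k$ with $t_k=\tau>t_{k+1}$. By (10), $s_{k+1}\le s_k$ and $s_{k+1}<2\tau$. Now

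$$F_t(s)-s=\frac{t(t-\omega_ts)}{(1-t\lambda)^2},\qquad\omega_t=1-2\lambda+t\lambda^2.$$

It follows that $\omega_\tau>0$ and $s_k\ge\tau/\omega_\tau$. Since $F_\tau$ is nondecreasing, $s_{k+1}\ge\tau/\omega_\tau$ as well. Hence $\frac12<\omega_\tau\le(1-\lambda)^2$, and so $\lambda<\frac12$.

The function $t/\omega_t$ is then positive and strictly increasing in $t$. Therefore $F_t(s_{k+1})<s_{k+1}$ for every $t<\tau$. At any $s<s_{k+1}$ we have $\Phi_\tau>0$, so the step $\tau$ is excluded there. By induction, $s_j<s_{k+1}$ and $t_j<\tau$ for all $j\ge k+2$. This is a contradiction.

(ii) *All $s_k$ are negative.* The unit step cannot occur, so $\tau\le\frac12$ by (5). Put $S_k=-s_k$ and $\theta_t=t^2/(1-t)$. Since $\lambda\le1$,

$$0<S_{j+1}\le\frac{S_j-\theta_{t_j}}{1-t_j}. \tag{11}$$

In particular, $S_{j+1}\le S_j$ whenever $S_j\le t_j/(1-t_j)$. For a trial step $t\le\frac12$, the inequality $S_j\ge\theta_t$ implies $\Phi_t<0$. Hence $t_j<t$ implies $S_j<\theta_t$.

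Choose $k$ with $t:=t_k<\tau=t_{k+1}$, and put $\xi=t/(1-t)$. Then $S_k<\theta_\tau<S_{k+1}$, so $S_k>\xi$. Two applications of (11) give

$$S_{k+1}-\theta_\tau<\xi\theta_\tau,\qquad S_{k+2}<\xi\frac{\tau^2}{(1-\tau)^2}\le\xi.$$

The inequality $S_j\le\xi$ persists. If $t_j\ge t$, then $S_{j+1}\le S_j$. If $t_j<t$, then $S_{j+1}\le2\theta_t=2t\xi\le\xi$. Thus $S_j\le\xi<S_k$ for all $j\ge k+2$, contrary to recurrence. ∎

**Lemma 2.** *Let $x^k$ converge to a regular first-order point satisfying (6), and let $K>1$. Then either $|d(x^k)|\le K^{-k}$ for infinitely many $k$, or*

$$\frac1k\,\#\{j<k\mid t_{j+1}\ne t_j\}\to0. \tag{12}$$

**Proof.** Suppose both alternatives fail. After discarding finitely many terms, $\nu_k=\nu(x^k)$ is at least a positive constant times $K^{-k}$. By (9) the ratios $r_k=\nu_{k+1}/\nu_k$ are bounded. Thus

$$X_k=\bigl(e(x^k)/\nu_k,\ c(x^k)/\nu_k^2,\ t_k,\ r_k\bigr)$$

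lies in a compact set $\mathcal X$, whose third coordinate takes finitely many values.

On $\mathcal X^{\mathbf N}$ take the average of the point masses at the first $k$ shifts of $(X_j)$. Let $P$ be a weak limit of these averages, along a subsequence on which the quantity in (12) has a positive limit. Then $P$ is shift invariant and $P(t_0\ne t_1)>0$. For every $\varepsilon>0$,

$$\int\log\max(r_0,\varepsilon)\,dP\ge\liminf_k\frac1k\log\frac{\nu_k}{\nu_0}\ge-\log K.$$

So, $P$-almost surely, all the $r_j$ are positive.

The normalized errors in (9) tend to zero. Hence $P$-almost every sequence, rescaled by the products of its $r_j$, is a limit trajectory. By Poincaré's recurrence theorem almost every one is recurrent. Lemma 1 gives $P(t_0\ne t_1)=0$, a contradiction. ∎

**Proof of Theorem 1.** Let $x^*\in\Sigma$, and let $-a<0$ be the smallest eigenvalue of $R$. It is semisimple. Let $E$ be its eigenspace and $E'$ the complementary invariant subspace.

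The eigenvalues of $I-R$ on $E'$ lie in $[0,1+a')$ for some $a'\in(0,a)$. Choose a norm on $E'$ in which $I-R$ has norm at most $1+a'$. Then $I-tR$ has norm at most $1+ta'$ on $E'$ for $0\le t\le1$. In this proof the norm of a vector is the larger of the norms of its components in $E$ and $E'$.

Put $\varepsilon=(a-a')/2$. Choose a bounded open neighbourhood $U$ of $x^*$ on which the remainder in (8) is at most $\varepsilon|x-x'|$. Let $T$ be the finite set of steps used in $U$.

Suppose $x,x'\in U$, and that $\delta=x-x'$ lies in the cone $|\delta_{E'}|\le|\delta_E|$. Apply the same step $t\in T$ to both points. The new difference has $E$-component of norm at least $(1+t(a-\varepsilon))|\delta|$, and $E'$-component of norm at most $(1+t(a'+\varepsilon))|\delta|$. It therefore stays in the cone and grows by at least a fixed factor $\Theta>1$. Moreover

$$|d(x)-d(x')|\ge(a-\varepsilon)|\delta|. \tag{13}$$

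Fix a sequence of $k$ steps from $T$. Consider the Borel set of starting points whose iterates remain in $U$ and begin with these steps. It meets each line parallel to a fixed nonzero vector of $E$ in a set of diameter at most $C\Theta^{-k}$. By Fubini's theorem its measure is at most $C'\Theta^{-k}$. By (13), its subset on which $|d(x^k)|\le K^{-k}$ has measure at most $C'K^{-k}$.

Take $K=2|T|$. The points whose iterates remain in $U$ and satisfy $|d(x^k)|\le K^{-k}$ have total measure at most $C'2^{-k}$.

Next, the number of sequences of $k$ steps with at most $\eta k$ changes is at most $\sum_{j\le\eta k}\binom kj|T|^{j+1}$. For small fixed $\eta>0$ this is $O(\Theta^{k/2})$. The corresponding starting points have total measure $O(\Theta^{-k/2})$.

Both bounds are summable in $k$. By Lemma 2, each starting point in the theorem belongs to infinitely many of these sets. The Borel–Cantelli lemma completes the proof. ∎

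To obtain a global statement we must pull null sets back through the iteration, as in [7, 10]. This needs care, since a unit step can map an open set into a linear constraint.

**Corollary 1 (global avoidance).** *Assume (5), and fix $\mu$, $\beta$, $\sigma$ and the function $B$. The set of all starting points from which the method converges to a point of $\Sigma$ has measure zero in each of the following cases:*

(i) *for any given problem and all but countably many $\bar t\in(0,\frac12]$;*

(ii) *for any given $\bar t$, including $\bar t=1$, after almost any polynomials of degree at most two have been added to $f$ and to the $\phi_i$.*

**Proof.** Countably many neighbourhoods from Theorem 1 cover $\Sigma$. It suffices to prove that, for each trial step $t$, preimages of null sets under $x\mapsto x+td(x)$ are null.

The multipliers of (3) can be chosen so that those interior to their intervals belong to linearly independent gradients. To do so, move along any linear dependence until a multiplier reaches an endpoint, and repeat. Thus $d(x)$ always agrees with one of finitely many maps $d_\pi(x)$. Each solves a system of the form (7), with some index set $A$ and with the other multipliers fixed at endpoints. It is locally Lipschitz on the open set where the gradients indexed by $A$ are independent. By the area formula, it is enough that $\det(I+t\,d_\pi'(x))\ne0$ almost everywhere on that set.

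(i) For each $x$ at which $d_\pi$ is differentiable, the determinant vanishes for at most $n$ values of $t$. So it vanishes on a set of positive measure for at most countably many $t$.

(ii) Fix a point $x$ at which $B$ is differentiable. The values, gradients and Hessians of the data at $x$ are an invertible affine function of the added coefficients, and the determinant is a rational function of them. By Fubini's theorem we need only show that this function is not identically zero.

Choose values and gradients for which $d_\pi\ne0$. For $i\in A$ choose symmetric Hessians with $\nabla^2\phi_i\,d_\pi=-\nabla\phi_i$. Differentiating $\phi_i+\nabla\phi_i^Td_\pi=0$ gives $Jd_\pi'=0$. With $Z$ a basis of $\ker J$, the determinant becomes

$$\det\bigl(I-t(Z^TBZ)^{-1}Z^T(\mu\nabla^2f+W)Z\bigr),$$

where $W$ does not depend on $\nabla^2f$. This is nonzero when $\nabla^2f$ is a large multiple of the identity. ∎

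**Corollary 2 (convergence to minimizers).** *In either case of Corollary 1, suppose that a level set $\{p\le p_0\}$ is compact. Suppose also that its first-order points are regular, satisfy (6), and have $Z^THZ$ nonsingular. Then from almost every point of this set the method converges to a strict local minimizer of $p$.*

**Proof.** By (4) and the lower bound on the steps, $d(x^k)\to0$. The limit points therefore form a connected set of first-order points. These are isolated by (8), so the iterates converge. For almost every start the limit is not a saddle, and hence $Z^THZ$ is positive definite there. The sufficient conditions of [2] apply. ∎

**Remark.** At the saddle in [2, Section 3], $H$ is negative definite. Theorem 1 therefore applies to that example for every choice of $B$.

## 3. The trust-region method

Let $\|\cdot\|$ be a norm, and fix constants

$$0\le\eta_0<\eta_1\le\eta_2<1,\qquad 0<\gamma<1<\Gamma.$$

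At iteration $k$, let $d$ minimize $m(x^k;\cdot)$, with $B=B_k$, subject to $\|d\|\le\Delta_k$. Put

$$\rho=\frac{p(x^k)-p(x^k+d)}{p(x^k)-m(x^k;d)}.$$

The method sets $x^{k+1}=x^k+d$ if $\rho>\eta_0$, and $x^{k+1}=x^k$ otherwise. The new radius is

$$\Delta_{k+1}=\begin{cases}\gamma\|d\|&\text{if }\rho<\eta_1,\\ \Gamma\Delta_k&\text{if }\rho>\eta_2\text{ and }\|d\|=\Delta_k,\\ \Delta_k&\text{otherwise.}\end{cases}\tag{14}$$

Fletcher's constants [5] are $\eta_0=0$, $\eta_1=\gamma=\frac14$, $\eta_2=\frac34$, $\Gamma=2$.

**Theorem 2.** *Let $B_*$ be a symmetric positive definite $3\times3$ matrix, and suppose that $\|d\|$ is not a constant multiple of $(d^TB_*d)^{1/2}$. There are quadratic polynomials $f_0,\phi_0$, a nonempty open cone $\mathcal C\subset\mathbf R^3$, and $\kappa>0$ with the following property.*

*Let $f,\phi$ be within $\kappa$ of $f_0,\phi_0$ in the $C^2$ norm on the unit ball. Then there is a point $x^*$ such that, for every $\mu\in(0,\kappa]$, the function $p=\mu f-\min(0,\phi)$ satisfies:*

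(i) *$x^*$ is a saddle, $Z^THZ$ is nonsingular, and $B_*-H$ is positive definite;*

(ii) *$x^*$ is a strict local minimizer of $p$ on every line through $x^*$;*

(iii) *for every $\Delta_0>0$, the method converges to $x^*$ from all $x^0\in x^*+\mathcal C$ sufficiently close to $x^*$, for every sequence of symmetric matrices with $|B_k-B_*|\le\kappa$.*

The hypothesis holds for the maximum norm with any $B_*$. It holds for the Euclidean norm unless $B_*$ is a multiple of the identity. The cone does not depend on $\mu$, so the lower density of the basin at $x^*$ is bounded away from zero as $\mu\to0$.

The mechanism is a feedback. As the iterates begin to escape, their steps violate the constraint and the radius is reduced. The shortened steps point in a different direction, and they push the iterates back.

**Proof.** A linear change of variables makes $B_*=I$. The unit ball of $\|\cdot\|$ is not a Euclidean ball, so its section by some plane through the origin is not a disc. On the unit circle of that plane the norm is Lipschitz and nonconstant, so it has a nonzero derivative at some point.

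Choose orthonormal coordinates in which the plane is $x_3=0$ and this point is $(1,0)$. We identify the plane with $\mathbf R^2$. After scaling the norm, and reflecting if necessary,

$$\|(1,0)\|=1,\qquad\text{and the gradient of the planar norm at }(1,0)\text{ is }(1,\zeta^*),\quad\zeta^*<0.$$

Let $\Pi(y,\delta)$ be the Euclidean projection of $y\in\mathbf R^2$ on $\{z\in\mathbf R^2\mid\|z\|\le\delta\}$.

**Claim 1.** *For $0<\delta<1$, both components of $z=\Pi((1,0),\delta)$ are positive.*

**Proof.** We have $(1,0)-z=a\zeta$, with $a>0$ and $\zeta$ a subgradient of the norm at $z$. Taking the inner product with $z$ gives $z_1>|z|^2$. Monotonicity of the subdifferential between $z$ and $(z_1,0)$ gives $(-z_2/a-\zeta^*)z_2\ge0$, so $z_2\ge0$. If $z_2=0$, then $\zeta_2$ would equal both $0$ and $\zeta^*$. ∎

Let $N$ be the least positive integer with $\gamma\Gamma^N\ge1$. Put $\delta_0=\gamma/2$ and $\delta_1=(1+\gamma\Gamma^{N-1})/2<1$. By Claim 1 and continuity there is $c_0\in(0,\frac12]$ such that both components of $\Pi((1,0),\delta)$ are at least $2c_0$ for $\delta\in[\delta_0,\delta_1]$. Set

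$$l=\frac2{c_0},\qquad b=\frac1{8l^2},\qquad 0<\theta\le\frac{bc_0}{40},\qquad M=\frac{20}{\eta_1\theta}.$$

Claim 4 imposes further smallness conditions on $\theta$, involving only the norm, $\gamma$ and $\Gamma$. Define

$$Q(x)=(x_2+2\theta x_1)(x_2-lx_1),\qquad\phi_0=x_3-MQ(x),\qquad f_0=\phi_0+\tfrac12(x_1^2-bx_2^2).$$

The constant $\kappa$ is chosen last. Below, $o(1)$ denotes a quantity tending to zero uniformly as $\kappa\to0$, with the preceding constants fixed. In particular $\mu=o(1)$.

The system $\nabla f_0=\lambda\nabla\phi_0$, $\phi_0=0$ has the nonsingular solution $x=0$, $\lambda=1$. The system for $f,\phi$ therefore has a solution $x^*=o(1)$, $\lambda=1+o(1)$. Translate $x^*$ to the origin and put $F=f-\lambda\phi$. Then $\nabla F(0)=0$ and

$$p=\mu F+\psi(\phi),\qquad\psi(y)=\mu\lambda\max(y,0)+(1-\mu\lambda)\max(-y,0).$$

For $|x|\le4\kappa$,

$$\nabla^2F=\operatorname{diag}(1,-b,0)+o(1),\quad\nabla\phi=(0,0,1)+o(1),\quad\nabla^2\phi=-M\nabla^2Q+o(1). \tag{15}$$

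The multiplier at the origin is $-\mu\lambda\in(-1,0)$, and $H=\mu\nabla^2F(0)$. This proves (i).

**Claim 2.** *Statement (ii) holds.*

**Proof.** Let $y$ be a unit vector. If $\nabla\phi(0)^Ty\ne0$, then $p(ty)$ increases to first order in $|t|$. Otherwise $y_3=o(1)$, and there are two cases.

If $|y_2|\le2l|y_1|$, then $y_1^2-by_2^2\ge y_1^2/2$, which is bounded away from zero. So $F(ty)>F(0)$ for small $t\ne0$, while $\psi\ge0$.

If $|y_2|>2l|y_1|$, then $Q(y)\ge y_2^2/4\ge\frac15$. The term $\psi(\phi(ty))$ is at least $Mt^2/6$, and outweighs the change $O(\mu t^2)$ in $\mu F$. ∎

For (iii), introduce

$$v=-x_1,\qquad\alpha=bx_2/x_1,\qquad Y=\frac{\psi(\phi(x))}{(\mu v)^2},\qquad G=\mu v\|(1,-\alpha)\|,$$

and the region

$$\Omega=\{x\mid 0<v<\kappa,\ \ \theta\le\alpha\le4\theta,\ \ |x_3|\le v,\ \ |\phi(x)|\le\kappa\mu v\}.$$

In $\Omega$, (15) gives $x_3=o(1)v$ and $-\nabla F/v=(1,-\alpha,0)+o(1)$. Write the step as $d=\mu vz$ and the radius as $\Delta=\mu v\delta$. A superscript $+$ denotes a value at $x+d$.

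**Claim 3.** *Suppose $x\in\Omega$ and $\delta_0\le\delta\le\infty$. Then $\phi+\nabla\phi^Td=0$, and*

$$z=\bigl(\Pi((1,-\alpha),\delta),\,0\bigr)+o(1),\qquad\phi(x+d)=(\mu v)^2\bigl(-MQ(z)+o(1)\bigr). \tag{16}$$

*If $|z|\ge c_0$ and $Q(z)\le0$, then $\rho>1$ and $Y^+=o(1)$. If $|z|\ge c_0$, $Q(z)\ge\theta$ and $\rho\ge\eta_1$, then $Y\ge7$ and $Y^+\le Y-\frac12$.*

**Proof.** The vector $z$ minimizes

$$\frac{\nabla F^Tz}{v}+\tfrac12z^TB_kz+\frac1{\mu v}\,\psi\Bigl(\frac{\phi}{\mu v}+\nabla\phi^Tz\Bigr)\quad\text{over }\|z\|\le\delta.$$

Let $V(y)$ be the minimum of the first two terms under the additional constraint $\nabla\phi^Tz=y$. This function is convex and uniformly bounded on a fixed interval about $0$. It is therefore uniformly Lipschitz on a smaller one.

Both slopes of the last term have modulus at least $1/(2\kappa)$, and its kink is at $y=-\phi/(\mu v)=o(1)$. For small $\kappa$ the minimum is thus attained at the kink. The resulting equality-constrained problem tends to the strictly convex problem defining $\Pi$, which gives the first formula in (16). The convergence is uniform by compactness, since the minimizers are bounded independently of $\delta$. The second formula follows from (15).

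Put $g=(1,-\alpha,0)^Tz$. The projection inequality gives $|z|^2-o(1)\le g\le\frac32$. The predicted and actual reductions, divided by $(\mu v)^2$, are respectively

$$Y+g-\tfrac12|z|^2+o(1)\qquad\text{and}\qquad Y+g-\frac{\psi(\phi(x+d))}{(\mu v)^2}+o(1).$$

When $|z|\ge c_0$ the first exceeds $Y$. Also $v^+/v=1+o(1)$.

If $Q(z)\le0$, then $\psi(\phi(x+d))=o(1)(\mu v)^2$, because the slope of $\psi$ on the positive side is $o(1)$. Hence $\rho>1$ and $Y^+=o(1)$.

If $Q(z)\ge\theta$, then $Y^+\ge M\theta/2=10/\eta_1$. If in addition $\rho\ge\eta_1$, then $Y^+\le(1-\eta_1/2)Y+3$. Together these give $Y\ge7/\eta_1$ and $Y^+\le Y-\frac12$. ∎

Now suppose that the method is at a point of $\Omega$ with $\alpha<3\theta$ and $\Delta\ge G$. Call an iteration *poor* if $\rho<\eta_1$. The $N$ iterations following a poor one form a *burst*, and all other iterations are *ordinary*.

**Claim 4.** *As long as the iterates lie in $\Omega$, the following statements hold.*

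(a) *$G$ does not increase.*

(b) *At an ordinary iteration, $\Delta\ge(1-\theta/30)G$ and $|z-(1,-\alpha,0)|\le\theta/10$.*

(c) *In a burst, $z_1,z_2\in[c_0,2]$, $\rho>1$ and $\|d\|=\Delta$.*

**Proof.** We use induction on the iteration. The inequality for $\Delta$ in (b) makes $(1-\theta/30)(1,-\alpha)$ feasible in the projection problem. By (16) it therefore implies the bound on $z$.

At such an iteration, $\|d\|$ is the smaller of $\Delta$ and the norm of the unrestricted step. Hence

$$(1-\theta/30)G\le\|d\|\le(1+o(1))G. \tag{17}$$

Suppose this iteration is poor. At the $j$th iteration of the ensuing burst, $0\le j<N$, we have inductively

$$\delta=\gamma\Gamma^j(1+O(\theta)+o(1)).$$

Take $\theta$ small enough that this lies in $[\delta_0,\delta_1]$, and that $\|(1,-\alpha)\|\ge(1+\delta_1)/2$. The step is then on the boundary.

Since $\Pi$ is nonexpansive in its first argument, (16) and the choice of $c_0$ give $z_1,z_2\in[c_0,2]$. Thus $0<z_2\le lz_1$ and $Q(z)\le0$. Claim 3 gives $\rho>1$, so the radius is multiplied by $\Gamma$. This proves (c).

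After the burst the radius is at least the length of the poor step. By (17) and (a), the inequality for $\Delta$ in (b) is restored. An ordinary iteration which is not poor preserves it, by (14) and (a).

Finally, an accepted step gives $G^+=\mu v\|(1-\mu z_1,\,-\alpha+\mu bz_2)\|$. If $\zeta$ is a subgradient of the planar norm at this last vector, then

$$G^+-G\le\mu^2v(-\zeta_1z_1+b\zeta_2z_2).$$

For small $\theta$ and $\kappa$ we have $\zeta_1\ge\frac12$ and $2\zeta^*\le\zeta_2<0$. The right side is therefore negative in a burst. For small $\theta$ it is also negative at an ordinary iteration, where $z_1\ge\frac12$ and $|z_2|\le5\theta$. This proves (a). ∎

**Claim 5.** *The iterates remain in $\Omega$ and converge to the origin.*

**Proof.** An accepted step gives

$$v^+=(1-\mu z_1)v,\qquad\alpha^+-\alpha=\mu\,\frac{\alpha z_1-bz_2}{1-\mu z_1}. \tag{18}$$

By Claim 4, $v^+\le(1-c_0\mu)v$. By (16), $|\phi(x+d)|=O(\mu^2v^2)\le\kappa\mu v^+$. Also $x_3^+=o(1)v$. Only the bounds on $\alpha$ remain to be checked.

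By (18) and Claim 4, an ordinary iteration increases $\alpha$ by an amount in $[0,10\theta\mu]$. In a burst,

$$\alpha z_1-bz_2\le8\theta-bc_0\le-32\theta,$$

so each iteration decreases $\alpha$ by an amount in $[30\theta\mu,3\mu]$. A poor iteration together with its burst therefore decreases $\alpha$.

At an ordinary iteration with $\alpha\le3\theta/2$, Claim 4(b) gives $Q(z)<0$, so the iteration is not poor. Every burst thus begins with $\alpha>3\theta/2$, and lowers $\alpha$ by $o(1)$. Hence $\alpha\ge\theta$ is preserved.

For the upper bound, consider a maximal stretch of iterations with $\alpha\ge3\theta$. It begins after an accepted step. At its start $\alpha\le3\theta+o(1)$, and by (16) $Y\le C_1$ for a constant $C_1$ independent of $\kappa$.

At an ordinary iteration of the stretch,

$$z_2+2\theta z_1\le-\theta/2,\qquad z_2-lz_1\le-2,$$

so $Q(z)\ge\theta$. By Claim 3 the iteration either is poor or lowers $Y$ by at least $\frac12$. Thus a burst is reached within $2C_1+1$ iterations, during which $\alpha$ increases by $o(1)$.

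At the end of a burst $Y=o(1)$. By Claim 3 the next iteration is poor if it still belongs to the stretch. The rest of the stretch therefore consists of poor iterations, each followed by a burst which more than cancels its increase. Hence $\alpha\le3\theta+o(1)<4\theta$ throughout.

The iterates never leave $\Omega$, and at least every other step is accepted. So $v\to0$ geometrically, and $|x|\le2v$ gives the claim. ∎

It remains to enter $\Omega$. Take

$$\mathcal C=\{x\mid v>0,\ \ 3\theta/2<\alpha<2\theta,\ \ v/4<x_3<v/2\}.$$

Fix $\mu$ and $\Delta_0$, and let $x^0\in\mathcal C$ have $v$ sufficiently small. The first step is interior to the trust region and solves (7), so $d=(0,0,-x_3)+o(1)v$.

Both the predicted and the actual reduction equal $\psi(\phi(x^0))+O(v^2)$, and $\psi(\phi(x^0))\ge\mu\lambda v/5$. Thus $\rho\to1$ as $v\to0$, the step is accepted, and the radius is unchanged. At $x^1$ we have $\theta<\alpha<3\theta$, $x_3=o(1)v$ and $\phi=O(v^2)$. For small $v$, therefore, $x^1\in\Omega$ and $\Delta_1\ge G$. Claim 5 completes the proof of Theorem 2. ∎

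The saddle in [2] is also infeasible. That feature can be added.

**Corollary 3 (an infeasible attracting saddle).** *Under the hypotheses of Theorem 2, there is a consistent system of one quadratic inequality and one quadratic equality with the following property. For every $C^2$ objective $f$ and every sufficiently small $\mu>0$, the penalty function has an infeasible point satisfying (i)–(iii).*

**Proof.** Use the constraints $\phi_0\ge0$ and $\kappa(1+f_0)=0$. They are consistent, since $f_0$ takes every real value on $\{\phi_0=0\}$. Near the origin the equality is violated, and

$$p=\kappa+\kappa(f_0+\mu f/\kappa)-\min(0,\phi_0).$$

For small $\mu$, Theorem 2 applies to this expression, with penalty parameter $\kappa$. The model of the two-constraint problem is at least the model of this expression, and the two agree for short steps. Hence the method takes the same steps. ∎

**Remarks.** (1) By (i), the saddles of Theorem 2 also satisfy the hypotheses of Theorem 1 with $B\equiv B_*$. The problem, the penalty parameter and the quadratic model are then the same in the two theorems. Only the globalization differs.

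(2) For small $\mu$, the allowed matrices include $B_*$ plus the Hessian of the Lagrangian, formed with any multiplier estimates of order $\mu$.

(3) The mechanism needs the kink in $p$. Suppose there are no constraints and $B_k-H$ is uniformly positive definite. Then every step near $x^*$ has $\rho>1$, and the radius is never reduced there.

## 4. Concluding remarks

The concern raised in [2] is justified for the trust-region method with positive definite matrices. A non-minimal point without descent directions can attract an open set of starting points. The attraction survives small perturbations of the start, of the data and of the matrices, and it occurs for every sufficiently small fixed $\mu$. For the line search, under the hypotheses of Corollary 2, a random starting point is enough to reach a minimizer.

The results have limits. Theorem 1 requires strict complementarity, condition (6), and a matrix that depends on the current point alone, so it does not cover quasi-Newton updates. Theorem 2 concerns the rule (14) and matrices near a fixed positive definite one. It makes no claim about methods that use negative curvature or second-order corrections.
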